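# A Short Convergence Proof for Sum of Outer Products Dictionary Learning (SOUP-DIL) and Its Application to Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse models learned from data are widely used in imaging. The SOUP-DILLO algorithm of Ravishankar, Nadakuditi, and Fessler learns such a model by exact block coordinate descent on an $\ell_0$ penalized cost. Its convergence theorem was proved by comparing the limits of nested subsequences, one block at a time. This paper derives the full theorem from one elementary inequality. An update that preserves the support lowers the cost by at least its squared length, and an update that changes the support lowers it by at least a margin to the threshold. The same argument proves the convergence theorem for dictionary-blind image reconstruction. It also shows that the support is eventually constant and that the steps are square summable.

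## I. Introduction

Dictionary learning problems are non-convex, and an $\ell_0$ penalty also makes them discontinuous. Proximal methods cope with this by damping each update, which forces a decrease in the cost proportional to the squared step. Exact updates have no such safeguard, since a coefficient at the threshold can jump without lowering the cost. We show that this is the only obstruction for SOUP-DILLO, and that measuring it gives a short convergence proof.

### A. Dictionary Learning

Ravishankar, Nadakuditi, and Fessler [1], [2] approximate a data matrix by a sum of sparse outer products and update one factor at a time in closed form. Their main result [1, Theorem 1] says that the cost converges and that all accumulation points attain its limit. If no accumulation point has a tie at the threshold, then all of them are critical points, and the differences between successive iterates vanish.

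The proof in [1] first determines when each subproblem has a unique solution. It then takes a convergent subsequence of the iterates and a further subsequence of their successors. The two limits are identified block by block, by passing to the limit in optimality inequalities and invoking uniqueness. Unused atoms need a separate limiting argument, because their subproblems have many solutions. Criticality comes from a cited subdifferential formula, and another extraction of subsequences handles the successive differences.

### B. Contributions

We replace this chain with the descent inequality (5), which follows from a two-by-two table and an identity on the unit sphere. The cost decrease per iteration tends to zero, so it is eventually too small to pay for a change of support. From then on,
$$
\|\mathbf C^t-\mathbf C^{t-1}\|_F^2+\lambda^2\|\mathbf D^t-\mathbf D^{t-1}\|_F^2\le f^{t-1}-f^t, \tag{1}
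$$
where $\mathbf C^t$, $\mathbf D^t$, and $f^t$ are the coefficients, dictionary, and cost after iteration $t$. Criticality then follows from its definition.

The proof uses no uniqueness results, no nested subsequences, and no cited lemmas. Its hypotheses are those of [1], and it also gives the reconstruction result [1, Theorem 3]. Separately, we combine (1) with a standard theorem to show that the entire sequence of learning iterates converges, which [1] does not establish.

### C. Relation to Recent Works

The closest works are [1], [2], and we know of no other proof of their theorem. We retain their short argument for the common value of the accumulation points. General results on exact block minimization, such as [3, Theorem 1], assume a differentiable cost and unique block minimizers, and so do not apply directly.

Several of our ingredients are known. Pairing a sufficient decrease estimate with a subgradient bound is the scheme of [4], [5], which Bao et al. [6] applied to proximal $\ell_0$ dictionary learning. Uschmajew [7] obtained sufficient decrease for undamped rank-one updates from a lower bound on the norms of the factors (see also [8]). Our atom estimate is of this kind, with the threshold supplying the lower bound.

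Eventual constancy of the support is familiar from iterative hard thresholding [9]. Hazimeh and Mazumder [10] proved it for exact $\ell_0$ coordinate descent with a fixed dictionary and added spacer steps. A gap between the two branches of a hard threshold is used in [11] to study local optimality in robust principal component analysis. Our contribution is inequality (5) and its use for the unmodified SOUP-DILLO algorithm.

### D. Organization

Section II states the learning problem, and Section III gives the algorithm and the descent inequality. Section IV describes image reconstruction. Section V states the convergence results, and Section VI concludes. Complete proofs are in the supplementary material (Sections VII and VIII).

## II. Dictionary Learning Problem Formulation

Fix data $\mathbf Y\in\mathbb C^{n\times N}$ and, as in [1], parameters $L>\lambda>0$. Let $\mathbf d_j$ and $\mathbf c_j$ be the columns of $\mathbf D\in\mathbb C^{n\times J}$ and $\mathbf C\in\mathbb C^{N\times J}$. Keeping the problem labels of [1], we consider
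$$
(\mathrm{P1})\qquad \min_{\mathbf C,\mathbf D}\ \|\mathbf Y-\mathbf D\mathbf C^H\|_F^2+\lambda^2\|\mathbf C\|_0\quad\text{s.t.}\quad \|\mathbf d_j\|_2=1,\ \ \|\mathbf c_j\|_\infty\le L\ \ \forall j,
$$
where $\|\mathbf C\|_0$ is the number of non-zero entries. The feasible set is compact.

For $\mathbf x=(\mathbf C,\mathbf D)$, let $f(\mathbf x)$ be the cost in (P1) if $\mathbf x$ is feasible, and $+\infty$ otherwise. We measure steps in the norm given by
$$
\|\mathbf x\|^2\triangleq\|\mathbf C\|_F^2+\lambda^2\|\mathbf D\|_F^2 .
$$

## III. Learning Algorithm and Properties

### A. Algorithm

At any point $\mathbf x$, put
$$
\mathbf E_j\triangleq\mathbf Y-\sum_{k\ne j}\mathbf d_k\mathbf c_k^H,\qquad \mathbf b_j\triangleq\mathbf E_j^H\mathbf d_j .
$$
Let $\tilde b_{ji}$ be the projection of the $i$th entry $b_{ji}$ of $\mathbf b_j$ onto the disc $\{a\in\mathbb C:|a|\le L\}$. Let $\mathbf v$ be the first standard basis vector of $\mathbb C^n$. Inner iteration $j$ consists of two steps.

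*1) Sparse Coding Step:* Replace $\mathbf c_j$ by the vector $\mathbf c_j^+$ with entries
$$
c_{ji}^+=\begin{cases}\tilde b_{ji}, & |\tilde b_{ji}|\ge\lambda,\\ 0, & |\tilde b_{ji}|<\lambda.\end{cases} \tag{2}
$$
Since $L>\lambda$, this is the truncated hard-thresholding rule of [1].

*2) Dictionary Atom Update Step:* Replace $\mathbf d_j$ by
$$
\mathbf d_j^+=\begin{cases}\mathbf E_j\mathbf c_j^+/\|\mathbf E_j\mathbf c_j^+\|_2, & \mathbf c_j^+\ne\mathbf 0,\\ \mathbf v, & \mathbf c_j^+=\mathbf 0.\end{cases} \tag{3}
$$

SOUP-DILLO starts from a feasible $\mathbf x^0$. Outer iteration $t$ takes $\mathbf x^{t-1}$ to $\mathbf x^t=(\mathbf C^t,\mathbf D^t)$ by running the inner iterations $j=1,\dots,J$ in order.

### B. Descent Property

We say that $\mathbf x$ has a *tie* if $|b_{ji}|=\lambda$ for some $i,j$. Define the *margin*
$$
\delta(\mathbf x)\triangleq\min_{i,j}\,\bigl|\,|\tilde b_{ji}|^2-\lambda^2\bigr| . \tag{4}
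$$
The margin is continuous in $\mathbf x$. Since $L>\lambda$, it vanishes exactly at the points with a tie.

**Proposition 1.** *Let inner iteration $j$ be applied at a feasible point $\mathbf x$.*

*(a) Both steps are well defined, and each minimizes $f$ globally over the column it updates.*

*(b) Assume that $\mathbf d_j=\mathbf v$ if $\mathbf c_j=\mathbf 0$. Then the resulting point $\mathbf x^+$ satisfies*
$$
f(\mathbf x)-f(\mathbf x^+)\ \ge\ \begin{cases}\|\mathbf x^+-\mathbf x\|^2, & \text{if }\mathbf c_j^+\text{ and }\mathbf c_j\text{ have the same support},\\ \delta(\mathbf x), & \text{otherwise}.\end{cases} \tag{5}
$$

By (3), the assumption in (b) holds automatically from the second outer iteration onward. The proposition is proved in Section VII.

## IV. Dictionary-Blind Image Reconstruction

Let $\mathbf z\in\mathbb C^m$ be measurements of an image $\mathbf y\in\mathbb C^p$ under a matrix $\mathbf A$, and let $\nu>0$. Let $\mathbf Y(\mathbf y)$ have the image patches $\mathbf P_1\mathbf y,\dots,\mathbf P_N\mathbf y$ as its columns. The reconstruction problem is
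$$
(\mathrm{P3})\qquad \min_{\mathbf C,\mathbf D,\mathbf y}\ \nu\|\mathbf A\mathbf y-\mathbf z\|_2^2+\|\mathbf Y(\mathbf y)-\mathbf D\mathbf C^H\|_F^2+\lambda^2\|\mathbf C\|_0
$$
under the constraints of (P1). We write $g$ for this cost, extended by $+\infty$ outside the feasible set. Ties and margins are now computed with the data $\mathbf Y(\mathbf y)$.

Each outer iteration makes $K\ge1$ passes of SOUP-DILLO over the current patches, starting from the current $(\mathbf C,\mathbf D)$. It then minimizes $g$ over $\mathbf y$ by solving
$$
\mathbf G\mathbf y=\sum_{i=1}^N\mathbf P_i^T(\mathbf D\mathbf C^H)_i+\nu\mathbf A^H\mathbf z,\qquad \mathbf G\triangleq\sum_{i=1}^N\mathbf P_i^T\mathbf P_i+\nu\mathbf A^H\mathbf A, \tag{6}
$$
where $(\cdot)_i$ denotes the $i$th column. As in [1], $\mathbf G$ is taken to be positive definite, which holds whenever the patches cover the image.

## V. Convergence Analysis

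### A. Definitions and Notations

Gradients and inner products refer to the real and imaginary parts of the variables. A vector $\boldsymbol\xi$ is a *Fréchet subgradient* of $f$ at a feasible point $\mathbf x$ if
$$
f(\mathbf x+\mathbf u)\ge f(\mathbf x)+\langle\boldsymbol\xi,\mathbf u\rangle+o(\|\mathbf u\|)\qquad\text{as }\mathbf u\to\mathbf 0 .
$$
The *subdifferential* $\partial f(\mathbf x)$ consists of all limits of Fréchet subgradients taken at points $\mathbf x_m\to\mathbf x$ with $f(\mathbf x_m)\to f(\mathbf x)$. The point $\mathbf x$ is *critical* if $\mathbf 0\in\partial f(\mathbf x)$. These are the definitions used in [1].

### B. Results for (P1)

**Theorem 1** ([1, Theorem 1]). *For any data and any feasible initial point, the SOUP-DILLO iterates are bounded and have the following properties.*

*(i) The costs $f^t\triangleq f(\mathbf x^t)$ are non-increasing and have a finite limit $f^*$.*

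*(ii) Every accumulation point has cost $f^*$.*

*(iii) If no accumulation point has a tie, then every accumulation point is a critical point of $f$, and both $\|\mathbf C^t-\mathbf C^{t-1}\|_F$ and $\|\mathbf D^t-\mathbf D^{t-1}\|_F$ tend to zero.*

The proof of (iii) also shows that the support of $\mathbf C^t$ is eventually constant and that (1) holds for all large $t$. In particular, the steps are square summable. The following consequence is the only result in this paper that relies on a cited theorem, and it is not used elsewhere.

**Corollary 1.** *If no accumulation point has a tie, then the entire sequence $\{\mathbf x^t\}$ converges to a critical point of $f$.*

### C. Results for (P3)

**Theorem 2** ([1, Theorem 3]). *For any $K\ge1$ and any feasible initial point, the reconstruction iterates $(\mathbf C^t,\mathbf D^t,\mathbf y^t)$ have the following properties.*

*(i) Their costs $g^t$ are non-increasing and have a finite limit $g^*$.*

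*(ii) They are bounded, and every accumulation point has cost $g^*$.*

*(iii) At every accumulation point $(\mathbf C,\mathbf D,\mathbf y)$, the image $\mathbf y$ minimizes $g(\mathbf C,\mathbf D,\cdot)$.*

*(iv) $\|\mathbf y^t-\mathbf y^{t-1}\|_2\to0$.*

*(v) If no accumulation point has a tie, then every accumulation point is a critical point of $g$, and both $\|\mathbf C^t-\mathbf C^{t-1}\|_F$ and $\|\mathbf D^t-\mathbf D^{t-1}\|_F$ tend to zero.*

## VI. Conclusions

Away from ties, the exact updates of SOUP-DILLO eventually obey the same kind of descent estimate as a proximal method. This fact gives both $\ell_0$ convergence theorems of [1]. We have not revisited the separate $\ell_1$ results of [1], or its conjecture that ties at accumulation points have probability zero for random data.

---

# Supplementary Material

## VII. Proof of Proposition 1

We drop the index $j$. For a unit vector $\mathbf w\in\mathbb C^n$ and any $\mathbf u\in\mathbb C^N$,
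$$
\|\mathbf E-\mathbf w\mathbf u^H\|_F^2=\|\mathbf E\|_F^2+\|\mathbf u\|_2^2-2\operatorname{Re}(\mathbf w^H\mathbf E\mathbf u). \tag{7}
$$

*Sparse coding.* Take $\mathbf w=\mathbf d$ in (7). Up to a constant, a feasible code $\mathbf u$ has cost $\sum_i\phi_i(u_i)$, where $\phi_i(a)=|a-b_i|^2+\lambda^2 1_{a\ne0}$. Since $\tilde b_i$ is the projection of $b_i$ onto the disc,
$$
|a-b_i|^2\ge|a-\tilde b_i|^2+|\tilde b_i-b_i|^2\qquad\text{for }|a|\le L .
$$
Equality holds at $a=c_i^+$, because either $c_i^+=\tilde b_i$ or $\tilde b_i=b_i$. Subtracting gives the following lower bounds on $\phi_i(a)-\phi_i(c_i^+)$:
$$
\begin{array}{c|cc}
 & c_i^+=0\ \ (|\tilde b_i|<\lambda) & c_i^+=\tilde b_i\ \ (|\tilde b_i|\ge\lambda)\\ \hline
a=0 & 0 & |\tilde b_i|^2-\lambda^2\\
a\ne0 & \lambda^2-|\tilde b_i|^2 & |a-c_i^+|^2
\end{array}
$$
All four entries are non-negative, so $\mathbf c^+$ is a global minimizer. The diagonal entries equal $|a-c_i^+|^2$, and the other two are at least $\delta(\mathbf x)$. Now put $a=c_i$ and sum over $i$. The step lowers $f$ by at least $\|\mathbf c^+-\mathbf c\|_2^2$ if the support is unchanged, and by at least $\delta(\mathbf x)$ otherwise.

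*Atom update.* Suppose that $\mathbf c^+\ne\mathbf 0$, and put $\mathbf h=\mathbf E\mathbf c^+$. Then
$$
\|\mathbf h\|_2\ge|\mathbf d^H\mathbf h|=|\mathbf b^H\mathbf c^+|=\sum_i|b_i|\,|c_i^+|\ge\lambda^2 ,
$$
so $\mathbf d^+=\mathbf h/\|\mathbf h\|_2$ is well defined. By (7), the cost of any unit atom $\mathbf w$ exceeds that of $\mathbf d^+$ by
$$
2\operatorname{Re}\bigl((\mathbf d^+-\mathbf w)^H\mathbf h\bigr)=\|\mathbf h\|_2\,\|\mathbf d^+-\mathbf w\|_2^2\ \ge\ \lambda^2\|\mathbf d^+-\mathbf w\|_2^2 .
$$
Thus $\mathbf d^+$ is a global minimizer, and the step lowers $f$ by at least $\lambda^2\|\mathbf d^+-\mathbf d\|_2^2$.

If $\mathbf c^+=\mathbf 0$, all unit atoms have the same cost. If in addition the support is unchanged, then $\mathbf c=\mathbf 0$, and the assumption in (b) gives $\mathbf d=\mathbf v=\mathbf d^+$.

This proves (a), and adding the decreases of the two steps proves (b). $\blacksquare$

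## VIII. Proofs of the Convergence Results

### A. Proof of Theorem 1

*1) Equivalence of Accumulation Points:* By Proposition 1(a), no step increases $f$. Since $f\ge0$, Statement (i) follows, and $\Delta_t\triangleq f^{t-1}-f^t\to0$.

For $t\ge1$, the iterates lie in the compact set of feasible points whose non-zero coefficients all have magnitude at least $\lambda$. On this set $\|\mathbf C\|_0$ is locally constant, so the restriction of $f$ to it is continuous. This gives (ii).

*2) Difference between Successive Iterates:* Under the hypothesis of (iii), the continuous function $\delta$ is positive on the compact set of accumulation points. The distance from $\mathbf x^t$ to this set tends to zero, since the iterates are bounded. Hence there is an $\epsilon>0$ such that, for all large $t$,
$$
\Delta_t\le\epsilon,\qquad\text{and}\qquad \delta(\mathbf x)>\epsilon\ \text{ whenever }\ \|\mathbf x-\mathbf x^{t-1}\|^2\le\epsilon . \tag{8}
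$$

Fix such a $t\ge2$. Follow outer iteration $t$ for as long as its inner iterations preserve the support, and let $\mathbf x$ be the point reached. These inner iterations alter different columns, so their squared lengths add, and (5) gives
$$
\|\mathbf x-\mathbf x^{t-1}\|^2\le f^{t-1}-f(\mathbf x)\le\Delta_t . \tag{9}
$$
By (8), $\delta(\mathbf x)>\Delta_t$. By (5), a change of support at $\mathbf x$ would then lower $f$ by more than the whole outer iteration does, which is impossible. Therefore $\mathbf x=\mathbf x^t$, and (9) is inequality (1). In particular, $\mathbf x^t-\mathbf x^{t-1}\to\mathbf 0$.

*3) Critical Point Property:* Call the $2J$ columns of $\mathbf C$ and $\mathbf D$ the blocks $\mathbf x_k$ of $\mathbf x$. Write $f(\mathbf x)=q(\mathbf x)+\sum_kr_k(\mathbf x_k)$, where $q$ is the polynomial $\|\mathbf Y-\mathbf D\mathbf C^H\|_F^2$ and $r_k$ collects the penalty and constraint on block $k$.

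Let $\mathbf x^{t,k}$ be the point just after block $k$ is updated in iteration $t$. By Proposition 1(a), changing that block of $\mathbf x^{t,k}$ cannot lower $f$. Hence
$$
r_k(\mathbf x_k^t+\mathbf u_k)-r_k(\mathbf x_k^t)\ge-\langle\nabla_kq(\mathbf x^{t,k}),\mathbf u_k\rangle+o(\|\mathbf u_k\|_2).
$$
Sum over $k$ and add the first-order expansion of $q$ at $\mathbf x^t$. The result says that the vector $\boldsymbol\xi^t$ with blocks
$$
\boldsymbol\xi_k^t=\nabla_kq(\mathbf x^t)-\nabla_kq(\mathbf x^{t,k}) \tag{10}
$$
is a Fréchet subgradient of $f$ at $\mathbf x^t$.

Each block of $\mathbf x^{t,k}$ comes from $\mathbf x^t$ or $\mathbf x^{t-1}$, and $\nabla q$ is Lipschitz on bounded sets. So, for a constant $M$,
$$
\|\boldsymbol\xi^t\|\le M\|\mathbf x^t-\mathbf x^{t-1}\|\to0 . \tag{11}
$$
If $\mathbf x^*$ is an accumulation point, then $f(\mathbf x^t)\to f(\mathbf x^*)$ by (i) and (ii). Thus $\mathbf 0\in\partial f(\mathbf x^*)$ by definition. $\blacksquare$

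*Remark.* The accumulation points in (iii) also minimize $f$ over each single column, as observed in [1]. Indeed, replacing block $k$ of $\mathbf x^{t,k}$ by any fixed feasible column gives a cost of at least $f^*$. By the continuity in part 1), this inequality passes to the limit along any subsequence with $\mathbf x^t\to\mathbf x^*$.

### B. Proof of Theorem 2

Include $\mathbf y$ as one more block of $\mathbf x$, and add $\mathbf y^H\mathbf G\mathbf y$ to $\|\mathbf x\|^2$. For fixed $\mathbf y$, the cost $g$ is a constant plus the cost (P1) for the data $\mathbf Y(\mathbf y)$, so Proposition 1 applies to the learning steps. The image update minimizes a quadratic with leading term $\mathbf y^H\mathbf G\mathbf y$. It therefore lowers $g$ by exactly $\|\mathbf x^+-\mathbf x\|^2$, and it preserves the support. This proves (i). It also proves (iv), because $\Delta_t\triangleq g^{t-1}-g^t\to0$.

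By (6), $\mathbf y^t$ is a fixed continuous function of $(\mathbf C^t,\mathbf D^t)$ for $t\ge1$. Hence the iterates are bounded and (6) holds at every accumulation point, which gives (iii). Statement (ii) follows as in part 1) above.

For (v), repeat part 2), taking $t$ so large that $K\Delta_t\le\epsilon$. Each block is now updated at most $K$ times per outer iteration, so the Cauchy–Schwarz inequality replaces (9) by
$$
\|\mathbf x-\mathbf x^{t-1}\|^2\le K\Delta_t .
$$
As before, no support changes. Every point visited in iteration $t$ then lies within $\sqrt{K\Delta_t}$ of $\mathbf x^{t-1}$, so the successive differences vanish.

Finally, repeat part 3), with $q$ the sum of the two squared norms in (P3) and $\mathbf x^{t,k}$ the point after the last update of block $k$ in iteration $t$. Since $\|\mathbf x^{t,k}-\mathbf x^t\|\le2\sqrt{K\Delta_t}$, the subgradients (10) tend to zero. Every accumulation point is therefore critical. $\blacksquare$

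### C. Proof of Corollary 1

We use the semi-algebraic case of [4, Theorem 2.9]. Let $F$ be a proper, lower semicontinuous, semi-algebraic function on a Euclidean space. Suppose that a sequence $\{\mathbf x^t\}$ and constants $\alpha,M>0$ satisfy the following conditions.

1. For all $t$, $F(\mathbf x^t)+\alpha\|\mathbf x^t-\mathbf x^{t-1}\|^2\le F(\mathbf x^{t-1})$.
2. For all $t$, some $\boldsymbol\xi^t\in\partial F(\mathbf x^t)$ has $\|\boldsymbol\xi^t\|\le M\|\mathbf x^t-\mathbf x^{t-1}\|$.
3. Along some subsequence, $\mathbf x^t\to\mathbf x^*$ and $F(\mathbf x^t)\to F(\mathbf x^*)$.

Then the entire sequence converges to $\mathbf x^*$, and $\mathbf x^*$ is critical.

The function $f$ is proper and lower semicontinuous. It is semi-algebraic, because its domain splits into finitely many semi-algebraic sets, one for each support, on which it is a polynomial. After finitely many iterates are discarded, the three conditions are (1), (11), and Theorem 1(ii), up to equivalence of norms. $\blacksquare$
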